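# Sample Thresholds and the Optimal Sampling Radius for Bipedal Mode Sampling along Long Straight Routes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the Mode Sampling stage of the Randomized Possibility Graph, which draws foot placements uniformly within a distance $\rho$ of a guide route. For a straight route of length $L$ over periodic terrain, with fixed $\rho$ and a connectivity assumption, we show that $(1+o(1))L\ln L/V(\rho)$ samples per foot are necessary and sufficient to obtain a footstep sequence. The stride $V(\rho)$ is the value of an optimal transport problem. We then ask which radius needs the fewest samples. On open ground, for a biped that can stand with parallel feet and cannot cross its legs, the best radius tends to infinity with $L$. Under curvature conditions that hold for a range of ellipsoidal reachable spaces, it is $\Theta((\ln L)^{1/3})$. Reachable spaces are assumed throughout to be bounded, open and free of cusps.

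## I. Introduction

A planner that samples footsteps around a guide route must decide how far from the route to look. A narrow region concentrates the samples, while a wide one offers more ways around a gap between them. We ask which effect wins when the route is long.

The Randomized Possibility Graph of Grey, Ames and Liu [1] finds a route, samples foot placements within a radius $\rho$ of it, and passes them to a multi-modal planner [2]. The completeness analysis in [3] surrounds the footsteps of one solution with cylinders and requires a sample in each, following the ball-covering argument of Kavraki et al. [4]. The resulting bound deteriorates as $\rho$ grows. It suggests using the smallest radius covered by that analysis, which is twice the maximum step length.

Later work on roadmaps established critical connection radii [5] and worst-case sample bounds in terms of clearance [6]. Graphs whose edges join nearby points of two different types, as steps join left and right feet, have been studied as AB random geometric graphs [7], [8]. These results concern connection by Euclidean distance, and they do not optimize the sampling region.

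The closest work is that of Balister, Bollobás and Sarkar [9], following their paper with Kumar [10]. They estimate the frequency of breaks in a disc graph in a long strip, more precisely than we can for a biped. They also show that the most likely obstruction, an empty rectangle, need not dominate the failure probability. We use that insight in Section III-C. A biped's reachable space, however, is offset to one side and turns with the foot. Its steps can cross without being connected, so planar duality is unavailable, and even the cheapest obstruction is not evident.

In this paper we identify that obstruction through optimal transport. For a straight route and a bounded, open, cusp-free reachable space, we prove the following.

1. On periodic terrain, if the radius is fixed and the usable placements in the sampling tube are connected by walks, the sample threshold is $(1+o(1))L\ln L/V(\rho)$. Here $V(\rho)$ is the best mean stride of a stepping rule that preserves the sampling distribution.
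2. On open ground, for a biped that can stand with parallel feet and cannot cross its legs, $V(\rho)$ falls short of its limit $V_\infty$ by $\Theta(1/\rho)$. Every optimal radius lies between constant multiples of $(\ln L)^{1/4}$ and $(\ln L)^{5/8}$.
3. If that biped also meets the curvature conditions of Section II-A, the optimal radius is $\Theta((\ln L)^{1/3})$ and the optimal sample count is
$$\frac{L}{V_\infty}\Big(\ln L+\Theta\big((\ln L)^{2/3}\big)\Big).$$

The exponent comes from two competing effects. Near the edge of a tube, some samples are useless because the other foot would land outside it. In a wide tube the samples are sparse, and a gap can take many shapes.

## II. Problem Definition

### A. Modes

A single-support mode, or *placement*, is $z=(x,y,q)$, where $q=(\theta,f)$ records the yaw and the foot $f\in\{\mathrm l,\mathrm r\}$. Placements form two copies of $SE(2)=\mathbb R^2\times(\mathbb R/2\pi\mathbb Z)$, each with the flat metric. Let $dq$ be the uniform probability measure on the values of $q$, and let $d\mu=dx\,dy\,dq$.

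The robot is described by a nonempty bounded open set $\mathcal R\subset SE(2)$. A right placement $z$ and a left placement $z'$ are *adjacent* if $z^{-1}z'\in\mathcal R$. Adjacency is symmetric, and $\mathcal R(z)$ denotes the set of neighbors of $z$. Our unit of length is the supremum of the planar distances between adjacent placements.

We exclude cusps by assuming that $\mathcal R$ and $\mathcal R^{-1}$ are unions of congruent copies of one open convex set $\Gamma\subset\mathbb R^3$ of diameter less than $1$. Every bounded Lipschitz domain qualifies. Rigid motions are isometries, so each $\mathcal R(z)$ is also such a union.

**Definition.** The biped is *non-crossing* if some adjacent pair has equal yaws and, for some $h_0>0$,
$$\mathcal R\subset\{y\ge h_0\},\qquad \mathcal R^{-1}\subset\{y\le -h_0\}.$$

Let $\mathcal R_\omega\subset\mathbb R^2$ be the slice of $\mathcal R$ at relative yaw $\omega$. The greatest advance from a right foot of yaw $\theta$ to a left foot of yaw $\theta'$ is
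$$a(\theta,\theta')=\sup\{\xi_1:\xi\in\mathrm{Rot}_\theta\,\mathcal R_{\theta'-\theta}\}.$$

**Definition.** The biped is *curved* if:

- $\Gamma$ can be taken to be a ball;
- the relative yaws form an interval $I$ shorter than $2\pi$, and the slices are convex with $C^2$ boundaries whose curvature is bounded below by a positive constant;
- on $\{\theta'-\theta\in I\}$, the function $a$ is $C^2$ and $\partial_\theta\partial_{\theta'}a$ is bounded below by a positive constant.

Section IV-B gives ellipsoidal examples that are both non-crossing and curved.

### B. Mode Sampling along a Straight Route

A *periodic terrain* is an open set $T$ of valid placements that is invariant under $x\mapsto x+p$ for some $p>0$. On *open ground*, every placement is valid. The *tube* of radius $\rho$ is $X=T\cap\{|y|<\rho\}$. A placement of $X$ is *live* if it has a neighbor in $X$. Live placements form an open set.

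The start $z_s$ is a fixed valid placement with $x=y=0$. The goal $z_g$ is its translate by $L$, a multiple of the period. The tube is *walk-connected* if $z_s$ is live and any two live placements are joined by a walk in $X$.

Write $\ell=\ln L$. Mode Sampling draws $N_\sigma$ independent uniform placements of each foot over
$$\mathcal F_\sigma=[-\ell,L+\ell]\times(-\rho,\rho).$$
This rectangle models the union of discs around a densely sampled route, with a negligible margin at each end. Invalid samples are counted and then discarded. The *sample graph* is the adjacency graph on the rest.

The stage *succeeds* if a walk joins $z_s$ to $z_g$ through samples. Let $N^*(\rho,L)$ be the least $N_\sigma$ for which it succeeds with probability at least $1/2$, or $\infty$ if there is none.

### C. Gaits

A *step* is an ordered pair $(z,z')$ with $z'\in\overline{\mathcal R(z)}$. A *gait* in $X$ is a periodic measure $\Pi$ on steps whose two marginals are the same measure $\nu\le\mu|_X$. Since $X$ is open, $\nu$ is concentrated on live placements. Define
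$$\operatorname{flux}(\Pi)=\frac1p\int_{0\le x<p}(x'-x)\,d\Pi,\qquad V(\rho)=\frac1\rho\sup_\Pi\operatorname{flux}(\Pi).\tag{1}$$

To interpret this, spread a population of robots according to the sampling distribution. Each takes one step or rests, and the distribution must be preserved. Then $V(\rho)\le2$ is the largest mean advance per two moves.

Equality of the marginals makes the net flow out of every bounded set zero. The net flow across $\{x=t\}$ is therefore independent of $t$. Averaging over a period shows that it equals the flux.

A *planar gait* is a gait on open ground with $\rho=\infty$ that is invariant under all planar translations. Its flux is the integral of $x'-x$ per unit area. Let $V_\infty$ be twice the supremum of this flux.

## III. Proof of the Sampling Thresholds

We first relate gaits to barriers that every walk must meet. We then bound the probabilities of failure and success, and combine the bounds.

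Positive constants $c,C$ may change from line to line. In statements about open ground they depend only on the robot. In statements about a fixed periodic tube they may also depend on the tube and on the tolerance $\varepsilon$.

### A. Chains of Reachable Placements

Two balls are *linked* if every placement in one is adjacent to every placement in the other. Part (i) below is a version of the familiar argument that a biped can move by short shuffles (compare [11]). Part (ii) uses the cylinder construction of [3].

**Lemma 1.** *(i) Open ground is walk-connected for $1\le\rho\le\infty$.*

*Let $X$ be walk-connected, and let $Z$ be a nonempty compact set of live placements.*

*(ii) Some finite family of open balls in $X$ covers $Z$ and has a connected link graph with at least one edge.*

*(iii) There is a finite family of open balls in $X$ with the following property. If each ball contains a sample, then every point of $Z$ has a sampled neighbor, and all sampled neighbors of points of $Z$ lie in one component of the sample graph.*

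*Proof.* (i) If $z'$ is a neighbor of $z$ in $X$, then the open set $\mathcal R(z')\cap X$ contains $z$ and is joined to it by walks. A continuous path of live placements therefore stays in one class of mutually reachable placements. Any adjacent pair can be translated within the tube until its right foot has $y=0$. The right placements with $y=0$ are all live and form a path-connected set.

(ii) Fix $z_0\in Z$. For each $z\in Z$, take a walk of positive length to $z_0$. By openness, it can be thickened to a chain of linked balls. Keep finitely many chains whose first balls cover $Z$, and replace their last balls by the smallest of them.

(iii) Apply (ii) to a compact neighborhood $Z'$ of $Z$ consisting of live placements. If every ball is sampled, each point of $Z'$ has a sampled neighbor, and all samples in $Z'$ lie in one component.

Suppose a sample $s$ is adjacent to $z\in Z$. Then $\mathcal R(s)$ contains a copy of $\Gamma$ that contains $z$. Shrinking this copy toward $z$ shows that $\mathcal R(s)\cap Z'$ contains a ball whose radius does not depend on $s$ or $z$. Add finitely many balls to the family so that every ball of that radius in $Z'$ contains one of them. Then $s$ has a sampled neighbor in $Z'$. ∎

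A walk-connected tube has $V(\rho)>0$. Indeed, thicken a walk from $z_s$ to its translate by $p$ into linked balls of one radius. Putting the same small mass uniformly on each product of consecutive balls, and repeating periodically, gives a gait of positive flux.

### B. Gaits and Barriers

A *potential pair* consists of continuous periodic functions $\phi\le\psi$ on $\overline X$ such that
$$\psi(z')-\phi(z)\ge x'-x\quad\text{for every step }(z,z').\tag{2}$$
Put $k=\psi-\phi$. The *cost* $\|k\|$ is $\int_Xk\,d\mu$ per unit length. A *planar pair* is defined on all placements, depends only on $q$, and has cost $\int k\,dq$.

By (2), no step leads from $\{x\le t+\phi(z)\}$ to $\{x>t+\psi(z)\}$. Every walk between these sets therefore meets the *barrier*
$$K_t=\{z\in X:t+\phi(z)<x\le t+\psi(z)\}.\tag{3}$$
For a pair on a tube, the mean of $\mu(K_t)$ over $t\in[0,p)$ is $\|k\|$.

We use Kantorovich duality in the following form [12, Theorems 4.1 and 5.10(i)]. Let $m$ be a finite measure on a compact metric space $Q$, and let $G:Q^2\to[-\infty,1]$ be upper semicontinuous. The maximum of $\int G\,d\pi$ over measures with both marginals $m$ is attained. It equals the infimum of $\int(\psi-\phi)\,dm$ over continuous functions with $\psi(v)-\phi(u)\ge G(u,v)$. For a general theory of circulations and potentials on measure spaces, see Lovász [13].

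**Lemma 2.** *The largest flux in a tube is attained and equals the infimum of the costs of potential pairs. On open ground, pairs independent of $x$ suffice. Likewise, the largest planar flux $V_\infty/2$ is attained and equals the infimum of the costs of planar pairs.*

*Proof.* Integrating (2) against a gait gives, per unit length or area,
$$\operatorname{flux}(\Pi)\le\int k\,d\nu\le\|k\|.\tag{4}$$

For the converse, let $Q$ be the quotient of $\overline X$ by the relevant translations: multiples of the period, all $x$-translations, or all planar translations. Let $m$ be the measure induced by $\mu|_X$, per unit length or area. Set $G(u,u)=0$. For $u\ne v$, let $G(u,v)$ be the greatest advance $x'-x$ of a step from class $u$ to class $v$, or $-\infty$ if there is no such step.

The steps form a compact set modulo these translations, so $G$ is upper semicontinuous. The dual constraints are exactly $\phi\le\psi$ and (2). An optimal coupling gives a gait of the same value: discard its diagonal, and choose a maximizing step measurably for every other pair. ∎

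**Lemma 3.** *On open ground there is a constant $D\ge2$ such that every pair that is independent of $x$ and defined on $|y-t|\le D$ satisfies*
$$\sup_{|y-t|\le1}\phi-\inf_{|y-t|\le1}\psi\le C\Big(1+\int_{|y-t|\le D}k\,dy\,dq\Big).\tag{5}$$
*Moreover, the planar infimum in Lemma 2 can be approached by pairs with $|\phi|,|\psi|\le C$.*

*Proof.* Apply Lemma 1(ii) in the plane to $\{x=0,\ |y|\le1\}$, and translate the family by $t$. For linked balls $B,B'$,
$$\sup_B\phi\le1+\inf_{B'}\psi,\qquad \inf_{B'}\psi\le\sup_{B'}\phi+\frac1{\mu(B')}\int_{B'}k\,d\mu.$$
Alternating these inequalities along a walk of positive, bounded length in the link graph gives (5).

A planar pair of cost at most $2$ can thus be shifted by a constant so that $\psi\ge0$ and $\phi\le C$. Replace it by $\max(\phi,-1)$ and $\min(\psi,C+1)$. This preserves (2), since $x'-x\le1$, and does not increase the cost. ∎

**Theorem 1.** *On open ground, $V_\infty-C/\rho\le V(\rho)\le V_\infty$ for all $\rho>0$. If the biped is non-crossing, then $V(\rho)\le V_\infty-c/(1+\rho)$.*

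*Proof.* All integrals over the tube are per unit length. Restricting planar pairs to the tube and using (4) gives $V(\rho)\le V_\infty$.

Suppose the biped is non-crossing. The slice $\mathcal R_0$ contains a disc, of radius $k_0\le1$ say. Add (2) for the two opposite extreme steps of this disc, one from each foot. Every planar pair then satisfies
$$k(\theta,\mathrm r)+k(\theta,\mathrm l)\ge2k_0.\tag{6}$$
For $|\theta|$ below a small constant, every step from a right foot increases $y$ by at least $h_0/2$, and every step from a left foot decreases it by at least $h_0/2$. At these yaws, right placements within $h_0/2$ of the upper edge are not live, and neither are left placements within $h_0/2$ of the lower edge. By (6),
$$\int_{\rm live}k\,d\mu\le2\rho\int k\,dq-c\min(\rho,1).\tag{7}$$
Together with (4), this proves the stronger upper bound.

For the lower bound, take an optimal planar gait $\Pi$. Rotating a planar gait gives another one, because yaws are uniform. Its mean lateral displacement must therefore be zero, or a rotation would increase its flux. Hence it has zero net flow across every horizontal line.

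Take any pair on the tube that is independent of $x$. For $0\le j<n=\lfloor\rho/(2D)\rfloor$, put $t_j=\rho-(2j+1)D$, and let $m_j$ be the integral of $k$ over $\{||y|-t_j|\le D\}$. Integrating (2) over the steps of $\Pi$ that start in $|y|\le t_j$ gives
$$t_jV_\infty\le\int_{|y|\le t_j}k\,d\nu+\int\psi(z')\big(\mathbf 1_{|y|\le t_j}-\mathbf 1_{|y'|\le t_j}\big)\,d\Pi.$$
Only steps crossing $y=\pm t_j$ contribute to the last integral. At each of these lines the net flow is zero, so we may subtract from $\psi$ its infimum within distance $1$ of the line. There,
$$0\le\psi-\inf\psi\le k+\sup\phi-\inf\psi.$$
By (5), the last integral is at most $C(1+m_j)$. The bands with indices below $j$ lie outside $|y|\le t_j$, so
$$\|k\|\ge\sum_{i<j}m_i+t_jV_\infty-C(1+m_j).$$
Use the first $j$ with $m_j<4D$. Since $V_\infty\le2$,
$$\|k\|\ge4Dj+\rho V_\infty-2D(2j+1)-C(1+4D)\ge\rho V_\infty-C.$$
If there is no such $j$, then $\|k\|\ge4Dn\ge2\rho-4D$, which gives the same conclusion. Lemma 2 completes the proof. ∎

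### C. Failure of Mode Sampling

In this subsection and the next, the samples form a Poisson process of intensity $\lambda\mu$ over $\mathcal F_\sigma$. We use the exponents
$$(\beta,\gamma)=\begin{cases}(1/2,\,1/2)&\text{for a curved biped},\\(1/3,\,2/3)&\text{otherwise}.\end{cases}$$

A barrier need not be empty to stop the robot. A sample just inside it does no harm if the small region it can reach on the far side is empty. For a planar pair, this region is
$$J(z)=\{z'\in\mathcal R(z):x'>\psi(q')\}.$$
Its measure is independent of $y$ and nondecreasing in $x$. Let $j_d(q)$ be its measure when $x=\phi(q)+d$.

**Lemma 4.** *For every planar pair and $0<d\le1$, we have $\int j_d\,dq\le Cd^{1/(1-\beta)}$.*

*Proof.* The planar displacements of steps from $q$ to $q'$ form a rotated slice of $\mathcal R$. When it is nonempty, define the slack $\delta(q,q')\ge0$ as $\psi(q')-\phi(q)$ minus the greatest advance in the slice. The pair $(q,q')$ contributes to $\int j_d\,dq$ only if $\delta<d$. Its contribution is at most the area of the slice's forward cap of depth $d$.

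Fix a slice, with support function $h$, where $|h|\le1$. Put $\tau=\sqrt d$. The support inequalities in directions $\alpha\pm\tau$ show that the cap in direction $\alpha$ has lateral width at most
$$\frac{h(\alpha+\tau)+h(\alpha-\tau)-2h(\alpha)\cos\tau+2d}{\sin\tau}.$$
The mean over $\alpha$ is at most $3d/\sin\tau\le C\sqrt d$. The mean cap area is thus at most $Cd^{3/2}$. Integrating over the relative yaw proves the general case.

For a curved biped, the curvature bound makes every cap area at most $Cd^{3/2}$. It remains to show that $\{\delta<d\}$ has measure $O(\sqrt d)$. We use Minty's diagonal argument, as applied to near-optimal transport in [14].

For steps from the right foot, $\delta$ is a function of $\theta$ plus a function of $\theta'$ minus $a(\theta,\theta')$. Suppose $\delta<d$ at both $(\theta,\theta')$ and $(\theta+t,\theta'-t)$, where $t>0$. The rectangle with these opposite corners lies in $\{\theta'-\theta\in I\}$, and $\delta\ge0$ at its other corners. Hence
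$$2d\ge\iint_{\rm rectangle}\partial_\theta\partial_{\theta'}a\ge ct^2.$$
Each line $\theta+\theta'=\text{const}$ therefore meets $\{\delta<d\}$ in a set of diameter $O(\sqrt d)$, and Fubini's theorem gives the bound. Steps from the left foot have greatest advance $a(\theta+\pi,\theta'+\pi)$ and are treated identically. ∎

**Lemma 5.** *Suppose $L$ is large and the success probability is at least $1/4$.*

*(a) For a fixed periodic tube and $\varepsilon>0$, we have $\lambda(\rho V(\rho)+\varepsilon)\ge\ell-C$.*

*(b) For a non-crossing biped on open ground, uniformly in $\rho>0$,*
$$\lambda\rho V_\infty\ge\ell+c\Big(\frac{\ell}{1+\rho}+\rho^{1-\beta}\ell^\beta\Big).$$

*Proof.* Suppose an event of probability at least $e^{-b}$ blocks the tube and depends only on a section of bounded length. There are $cL$ independent translates of it between the start and the goal. Thus $1/4\le\exp(-cLe^{-b})$, and
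$$b\ge\ell-C.\tag{8}$$

For (a), Lemma 2 and (3) give a barrier of measure at most $\rho V(\rho)+\varepsilon$. Apply (8) to the event that it contains no sample.

For (b), use the bounded planar pairs of Lemma 3. All constants below are independent of the pair, so we may let its cost tend to $V_\infty/2$. The tube is blocked if the live part of $K_0$ is empty. By (7) and (8),
$$\lambda\rho V_\infty\ge\ell-C+c\lambda\min(\rho,1).\tag{9}$$
In particular, $\lambda\ge c\ell/\rho$. Also $\lambda\ge c$, since $z_s$ has a sampled neighbor with probability at least $1/4$.

Choose $d=d_0\lambda^{\beta-1}$, with the constant $d_0$ small enough that $d\le k_0$. Let
$$W=\{z\in X:k(q)\ge k_0,\ \phi(q)<x\le\phi(q)+d\}\subset K_0.$$
By (6), $\mu(W)\ge\rho d$. By Lemma 4, the mean of $\lambda\mu(J(z))$ over $W$ is at most $C$.

The tube is blocked if $K_0\setminus W$ has no samples and, for every sample $z\in W$, neither does $J(z)$. The sets $J(z)$ are disjoint from $K_0$. Condition on the samples in $W$, and bound the measure of the union of their sets $J(z)$ by the sum of the measures. The Poisson Laplace formula shows that the blocking probability is at least
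$$e^{-\lambda\mu(K_0\setminus W)}\,\mathbb E\prod_{\text{samples }z\in W}e^{-\lambda\mu(J(z))}
=\exp\Big(-\lambda\mu(K_0)+\lambda\int_We^{-\lambda\mu(J(z))}\,d\mu\Big).$$
By Jensen's inequality, the second term in the exponent is at least $c\lambda\rho d\ge c\rho\lambda^\beta$. Hence (8) gives
$$\lambda\rho V_\infty\ge\ell-C+c\rho\lambda^\beta.\tag{10}$$
Average (9) and (10), and substitute $\lambda\ge c\ell/\rho$. The constant $C$ is absorbed because the bracket in (b) tends to infinity uniformly in $\rho$. ∎

### D. Success of Mode Sampling

We now have to rule out barriers of every shape. A *box* is the set of placements over a unit grid square. Call a set *regular* if it is a union of congruent copies of $\Gamma$.

We use two classical entropy bounds. A uniformly bounded, uniformly Lipschitz family of functions on a square has an $\eta$-net in the supremum norm of size at most $\exp(C\eta^{-2})$ [15]. If the functions are also convex, the bound improves to $\exp(C\eta^{-1})$ [16].

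**Lemma 6.** *Every regular set has a boundary of measure zero. For each box $Q$ and $\lambda\ge1$, there is a family of at most $\exp(C\lambda^\gamma)$ sets such that, for every regular $U$, some member is contained in $U\cap Q$ and omits at most $C\lambda^{\gamma-1}$ of its measure.*

*Proof.* Choose $r>0$ and a grid so that every copy of $\Gamma$ contains a ball of radius $r$ centered at a grid point. Group the copies that form $U$ by these points. Only a bounded number of groups can meet $Q$.

The union of a group is star-shaped about its grid point. Its radial function is the supremum of the radial functions of convex sets lying between concentric balls of radii $r$ and $1$. It is therefore bounded and Lipschitz, with uniform constants. This proves the claim about boundaries.

Parametrize directions by the six faces of a cube. If $\Gamma$ is a ball, the individual radial functions have uniformly bounded second derivatives on each face. Their supremum then becomes convex after a fixed quadratic is added.

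Apply the appropriate entropy bound on each face, with $\eta=\lambda^{\gamma-1}$. In both cases the net has size at most $\exp(C\lambda^\gamma)$. Subtracting $\eta$ from the approximating radial functions gives inner approximations that lose measure at most $C\eta$. ∎

**Lemma 7.** *Consider either of the following settings, with suitable constants $\rho_0$ and $C_0$.*

*(a) The tube is fixed, periodic and walk-connected, and $\kappa=\rho V(\rho)-\varepsilon>0$ for a fixed $\varepsilon>0$.*

*(b) The ground is open, $\rho_0\le\rho\le\ell/(\ln\ell)^2$, and $\kappa=\rho V_\infty-C_0$.*

*There is a constant $C_1$ such that the success probability tends to $1$ as $L\to\infty$, uniformly over the parameters with*
$$\lambda\kappa\ge\ell+C_1\rho\lambda^\gamma.\tag{11}$$

*Proof.* Note that (11) implies $\lambda\ge\ell/(2\rho)$. A *column* consists of the boxes that meet $|y|<\rho$ and have a given $x$-range. We use only columns meeting $-2\le x\le L+2$.

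*Step 1: a gait, a core and good boxes.* In (a), let $\Pi$ be an optimal gait. Choose a periodic set $Y$ of live placements that contains $z_s$ and is compact modulo the period. By inner regularity, we can arrange that steps starting in any given unit interval of $x$ and having an end outside $Y$ have mass at most $\varepsilon/2$.

Apply Lemma 1(iii) to $Z=Y\cap\{-4\le x\le p+4\}$. To each column assign a periodic translate of $Z$ that covers the part of $Y$ within distance $2$ of the column's midline. Call the column's boxes *good* if every ball of the translated family is sampled.

In (b), apply Lemma 1(iii) in the plane to the set $Z$ of placements within planar distance $3$ of a box. Translate this family to every box meeting $Y=\{|y|\le\rho-D_1\}$, where the constant $D_1$ is large enough that all the balls lie in $X$. Such a box is *good* if all its balls are sampled. The remaining boxes count as good. Let $\Pi$ be an optimal gait for radius $\rho-D_1$. Its steps have both ends in $Y$, and Theorem 1 lets us fix $C_0$ so that its flux is at least $\kappa$.

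In both settings a box is bad with probability at most $Ce^{-c\lambda}$, and this event depends only on samples within a bounded distance. A column is *clean* if all its boxes are good.

*Step 2: three likely events.* Put $m=\lceil A\rho\rceil$, where $A$ is a large constant. A *window* is a run of at most $m+2$ consecutive columns. It has at most $Cm^2$ boxes, and at most $Cm$ in setting (a). Our restrictions on $\rho$ give $\lambda\to\infty$ and $\ln m=O(\sqrt\lambda)$.

First, the columns containing $z_s$ and $z_g$ are clean with probability at least $1-Cme^{-c\lambda}\to1$.

Second, with probability tending to $1$, no window contains $m$ bad boxes. Among any $m$ boxes we can choose $\lceil cm\rceil$ whose events are independent. The probability in question therefore falls short of $1$ by at most
$$CL\,(Cm^2e^{-c\lambda})^{\lceil cm\rceil}\le CL\,e^{-c'\lambda m}\le CL^{1-c'A/2}.$$
Here $c'$ is independent of $A$, so this tends to zero when $A$ is large.

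Third, consider sets $X\cap U_1\cap U_2\cap H$, where $U_1,U_2$ are regular and $H$ is a union of at most $Cm$ boxes of one window. By Lemma 6, each contains a member of a deterministic family of size at most
$$CL\,(Cm^2)^{Cm}e^{Cm\lambda^\gamma}\le Le^{C_2m\lambda^\gamma},$$
with a loss of measure at most $C_2m\lambda^{\gamma-1}$. By a union bound, with probability tending to $1$ there is a sample in every member $F$ with $\lambda\mu(F)\ge\ell+2C_2m\lambda^\gamma$. Every sample-free set of the stated form then satisfies
$$\lambda\mu(X\cap U_1\cap U_2\cap H)<\ell+3C_2m\lambda^\gamma.\tag{12}$$

*Step 3: failure produces a large empty set.* Suppose these three events hold and Mode Sampling fails. Let $S$ be the set of samples reachable from $z_s$, and put
$$U=\bigcup_{s\in S}\mathcal R(s),\qquad U_2=\bigcup_{w\notin U}\mathcal R(w),\qquad K=X\cap U\cap U_2.$$
Here $w$ ranges over all placements outside $U$, valid or not. Both $U$ and $U_2$ are regular. The set $K$ has no samples: a sample in $U$ belongs to $S$, so all its neighbors lie in $U$, and by symmetry it is not in $U_2$.

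By Lemma 1(iii), $\mathbf 1_U$ is constant on each translate of $Z$ whose balls are all sampled. In (b), the translates for consecutive boxes overlap. Thus, in both settings, $\mathbf 1_U$ is constant on the part of $Y$ within distance $2$ of the midline of a clean column. The constant is $1$ for the start column and $0$ for the goal column.

Some two successive clean columns, with midlines $x_1<x_2$, therefore have values $1$ and $0$. Fewer than $m$ columns lie between them, since each of those contains a bad box. Define
$$U'=\{x\le x_1\}\cup\big(U\cap\{x_1<x\le x_2\}\big).$$
It agrees with $U$ on $Y\cap\{x_1-2\le x\le x_2+2\}$. Within the tube it differs from $\{x\le x_1\}$ by a bounded set. The steps leaving $U'$ therefore have $\Pi$-mass at least $\operatorname{flux}(\Pi)$.

Every such step $(z,z')$ starts in $x_1-1<x\le x_2$, which lies in one window. If both ends are in $Y$, or both lie between $x_1$ and $x_2$, then $z\in U$ and $z'\notin U$. Any other such step starts in $(x_1-1,x_1]$ or $(x_2-1,x_2]$ and has an end outside $Y$. These exceptions have mass at most $\varepsilon$ in (a) and zero in (b). So steps of total mass at least $\kappa$ start in this window and lead from $U$ to its complement.

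Since $\mu(\partial U)=0$, almost all of them have $z'\notin\overline U$. As $z'\in\overline{\mathcal R(z)}$, some neighbor of $z$ lies outside $U$, and hence $z\in K$. In (b), $z$ must also lie in a bad box, since otherwise $\mathbf 1_U(z)=\mathbf 1_U(z')$.

Let $H$ be the whole window in (a), and the union of its bad boxes in (b). The marginal bound $\nu\le\mu$ gives $\mu(K\cap H)\ge\kappa$. For large $C_1$, this contradicts (11) and (12). ∎

### E. Overall Thresholds

The Poisson model draws on average $n=\lambda\rho(L+2\ell)$ placements of each foot. If $n\ge cL$, Chebyshev's inequality puts both counts within a factor $1\pm L^{-1/3}$ of $n$ with probability tending to $1$. Success is monotone in the samples, and $N^*\ge(L-1)/2$. Lemmas 5 and 7 therefore transfer to $N^*$ through the substitution
$$\lambda\rho=\big(1+O(L^{-1/3})\big)N_\sigma/L.\tag{13}$$

**Theorem 2.** *For a fixed walk-connected tube in periodic terrain,*
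$$N^*(\rho,L)=(1+o(1))\,\frac{L\ln L}{V(\rho)}\qquad(L\to\infty).$$

*Proof.* Lemma 5(a) and (13) give the lower bound as $\varepsilon\to0$. For the upper bound, take $\lambda=(1+\varepsilon)\ell/(\rho V(\rho)-\varepsilon)$. Since $\gamma<1$, condition (11) holds for large $L$. Apply Lemma 7(a) and (13), and let $\varepsilon\to0$. ∎

**Theorem 3.** *Consider a non-crossing biped on open ground. For large $L$, define $E(\rho,L)$ by*
$$N^*(\rho,L)=\frac L{V_\infty}\big(\ell+E(\rho,L)\big).$$
*There is a constant $\rho_1$ such that*
$$c\Big(\frac\ell{1+\rho}+\rho^{1-\beta}\ell^\beta\Big)\le E(\rho,L)\le C\Big(\frac\ell\rho+\rho^{1-\gamma}\ell^\gamma\Big),\tag{14}$$
*where the lower bound holds for all $\rho>0$ and the upper bound holds for $\rho_1\le\rho\le\ell/(\ln\ell)^2$. Every radius $\rho^*$ that minimizes $N^*(\cdot,L)$ satisfies*
$$c(\ln L)^{1/4}\le\rho^*\le C(\ln L)^{5/8}.$$
*If the biped is also curved, then*
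$$\rho^*=\Theta\big((\ln L)^{1/3}\big),\qquad E(\rho^*,L)=\Theta\big((\ln L)^{2/3}\big).$$

*Proof.* The lower bound follows from Lemma 5(b) and (13). For the upper bound, choose $\lambda$ by
$$\lambda\rho V_\infty=\ell+C_3\big(\ell/\rho+\rho^{1-\gamma}\ell^\gamma\big).$$
Whenever the right side is at most $2\ell$,
$$C_0\lambda+C_1\rho\lambda^\gamma\le C\big(\ell/\rho+\rho^{1-\gamma}\ell^\gamma\big),$$
with $C$ independent of $C_3$. Fix $C_3\ge C$. Then take $\rho_1\ge\rho_0$ and $L$ large enough that $\lambda\rho V_\infty\le2\ell$ throughout the stated range. Condition (11) holds, and Lemma 7(b) with (13) proves the upper bound.

A minimizer exists because the finite values of $N^*$ are integers. Evaluating the upper bound at $\rho=\ell^{(1-\gamma)/(2-\gamma)}$ gives $E(\rho^*,L)\le C\ell^{1/(2-\gamma)}$. Each term of the lower bound at $\rho^*$ is at most this quantity.

For $(\beta,\gamma)=(1/3,2/3)$, we obtain
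$$\frac{\ell}{1+\rho^*}\le C\ell^{3/4},\qquad(\rho^*)^{2/3}\ell^{1/3}\le C\ell^{3/4},$$
which is the general range. For a curved biped, we obtain
$$\frac{\ell}{1+\rho^*}\le C\ell^{2/3},\qquad\sqrt{\rho^*\ell}\le C\ell^{2/3}.$$
Hence $\rho^*=\Theta(\ell^{1/3})$, and (14) gives $E(\rho^*,L)=\Theta(\ell^{2/3})$. ∎

## IV. Analysis

### A. Theoretical Analysis

With cylinders of fixed size and $O(L)$ footsteps, the bound in [3] asks for $O(\rho L\ln L)$ samples. Theorem 2 shows when the factor $\rho$ is a real cost. In the following cases we assume that the tubes being compared are walk-connected.

*A single row of stepping stones.* Suppose all valid placements lie in $|y|<w$. Then $\rho V(\rho)$ is constant for $\rho\ge w$, and the threshold is proportional to $\rho$. Shrinking the tube toward $w$ helps just as [3] predicts.

*A checkerboard of stones.* Suppose the terrain is also periodic in $y$, and $2\rho$ is a multiple of that period. Three translates of a gait fit side by side in the tube of radius $3\rho$, so $V(3\rho)\ge V(\rho)$. Tripling the radius cannot increase the leading term.

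*Open ground.* For a non-crossing biped and any fixed $\rho\ge1$, Theorems 1–3 give
$$\lim_{L\to\infty}\frac{N^*(\rho,L)}{N^*(\rho^*,L)}=\frac{V_\infty}{V(\rho)}>1.$$
Every such radius loses a constant factor. The minimum is broad, however. By (14), any radius that tends to infinity and stays below $\ln L/(\ln\ln L)^2$ attains the optimal leading term.

### B. Example Robots

*Ellipsoidal reach.* Let $\mathcal E$ be an open ellipse centered at the origin, with axis ratio at most $5$. For $0<\omega_0\le1$, take the slices
$$\mathcal R_\omega=(0,b)+g(\omega)\mathcal E,\qquad g(\omega)=\sqrt{1-\omega^2/\omega_0^2},\qquad|\omega|<\omega_0.$$
The biped is non-crossing if $b\cos\omega_0$ exceeds the major semiaxis of $\mathcal E$. Both $\mathcal R$ and $\mathcal R^{-1}$ have smooth boundaries, so $\Gamma$ can be a ball. The slices have curvature bounded below.

Let $e(\theta)$ be the greatest $x$-coordinate on the closure of $\mathrm{Rot}_\theta\,\mathcal E$. With $\omega=\theta'-\theta$,
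$$\partial_\theta\partial_{\theta'}a=-g''e+g'e'=\frac{e-\omega g^2e'}{\omega_0^2g^3}.$$
Here $|\omega|g^2\le2/(3\sqrt3)$ and $|e'|/e\le(5-1/5)/2$. Their product is below $0.93$, so the biped is curved. Its optimal radius on open ground is $\Theta((\ln L)^{1/3})$.

*Cylindrical reach.* Let $\mathcal R=S\times(-\omega_0,\omega_0)$, with $S$ bounded, open and convex and $0<\omega_0<\pi$. The greatest advances out of and into a right placement of yaw $\theta$ add up to the width $w(\theta)$ of $\mathrm{Rot}_\theta\,S$ in the $x$-direction. The flux is thus at most the integral of $w$ against $\nu$ over right placements. In the plane, taking the extreme steps at equal yaws gives equality with $\nu=\mu$. Cauchy's formula for the mean width yields
$$V_\infty=\frac{\operatorname{perimeter}(S)}{\pi}.$$

Suppose $S$ is a disc of radius $r$ centered at $(0,1-r)$. Then $V_\infty=2r$. For $\rho\ge1$, right placements of yaw $\theta$ fail to be live in a band of width $\max\{(1-r)|\cos\theta|-r,\,0\}$. The same flux bound gives
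$$\frac{V(\rho)}{V_\infty}\le1-\frac{2(1-r)/\pi-r}{2\rho}.$$
For a wide-stanced robot with $r=0.1$ and $\omega_0\le1$, the radius $\rho=2$ proposed in [3] asymptotically needs at least $13\%$ more samples than the best radius.

## V. Conclusion

For a straight route through a periodic, walk-connected tube, the Mode Sampling threshold is $L\ln L$ divided by the stride of the fastest gait that preserves the sampling distribution. On open ground, a non-crossing biped should sample more widely as its route grows longer. For a curved biped, the best radius grows as the cube root of $\ln L$.

The analysis has two main limitations. First, it counts the samples needed for a sequence of reachable footsteps along a long straight route. It does not address whole-body feasibility or running time, so it does not conflict with the timing experiments on short routes in [3]. Second, without the curvature conditions we only place the optimal radius between the powers $1/4$ and $5/8$ of $\ln L$. Its exact order for polyhedral reachable spaces remains open.
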